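# On Hazard Warnings for Heterogeneous Drivers: How Close Can One Broadcast Come to Optimal Safety?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vehicle-to-vehicle (V2V) model of Gould and Brown, drivers react to hazard warnings, and their reactions determine how often accidents occur. If all drivers share one accident cost and the administrator chooses only how often to display a true warning, then displaying it always or never minimizes the equilibrium accident probability. We remove both restrictions. We first characterize the cost distributions for which this all-or-nothing rule survives; among finitely supported distributions, only point masses qualify. We then compare against the best of all policies, including those tailored to each driver. If accident risk is concave in the mass of reckless drivers, then for every hazard detector, public policies come within a factor $e/(e-1)$ of this benchmark, whereas the all-or-nothing rule can lose a factor $2$. Both worst-case constants are sharp. For the original detector, which has no false positives, we find both constants at every detection rate. We also give an explicit policy, depending on that rate alone, that attains the public constant as accidents become rare. These results for concave risk also hold under the corrected consistency equation of Liu, Brown, and Paarporn. In the original model with risk of degree $k$, the two sharp factors are asymptotic to $\ln k$ and $k/\ln k$.

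## I. Introduction

A warning system changes the behavior of the people who rely on it, and so changes the frequency of the events it warns about. Its designer must account for this feedback. In transportation, the difficulty is familiar from routing games, where extra information can harm those who receive it [1].

Gould and Brown [2] modeled this feedback for V2V hazard warnings. Their administrator displays a detected hazard with probability $\beta$. Their main theorem states that $\beta=0$ or $\beta=1$ minimizes the equilibrium accident probability, and that $\beta=1$ sometimes does not. Later work added false positives [3] and uncertainty about the danger of the road [4]. Liu, Brown, and Paarporn [5] proposed a corrected equation for the accident probability, proved that an endpoint remains optimal, and studied the effect of adoption. To our knowledge, all of this work assumes a common accident cost and optimizes over a display probability.

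Bayesian persuasion [6] allows far more general policies, and it is known that private messages can greatly outperform public ones [7]. The closest work to ours in that literature is by Babichenko, Talgam-Cohen, Xu, and Zabarnyi [8]. For a fixed prior and a receiver with unknown monotone utility, they obtain additive regret at most $1/e$ by randomizing a threshold with density $1/(1-v)$. They also show that no constant fraction of the sender's optimal utility can be guaranteed. Our construction uses a density of the same shape. Here, however, the prior is itself the equilibrium quantity being minimized, and a constant factor is achievable.

In this paper, drivers have arbitrary accident costs and the administrator may use any policy. Theorem 3.1 gives a necessary and sufficient condition for the all-or-nothing rule, and contains the endpoint theorem of [2] as a special case. The remaining results assume a growth condition on accident risk, such as concavity. Theorem 3.2 determines how much is lost by optimizing only $\beta$. Our main result, Theorem 3.3, gives public policies with a strictly better worst-case guarantee and shows that no public policy can improve on it. For concave risk and the detector of [2], Theorem 3.4 gives an explicit policy that needs no information about the drivers or the road.

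## II. Model and Performance Metrics

### A. Game Setup

Drivers are indexed by $i\in[0,1]$. Those in $[0,y]$, where $y\in(0,1]$, are *V2V drivers*. An accident either occurs ($\mathrm A$) or does not ($\neg\mathrm A$). A careful driver pays $1$ if there is no accident, and a reckless driver pays $r_i>1$ if there is one. All other costs are zero. Thus driver $i$ strictly prefers recklessness exactly when her posterior probability of $\mathrm A$ is below her *threshold*
$$t_i=\frac1{1+r_i}\in(0,\tfrac12).$$
The map $i\mapsto t_i$ is any measurable function. A continuous, strictly increasing function $p:[0,1]\to[0,1]$ converts reckless mass into accident risk.

A *detector* produces a reading $Z$, in a standard Borel space, with fixed laws given $\mathrm A$ and given $\neg\mathrm A$. The *basic detector* is that of [2]. It reports an accident with probability $q\in(0,1]$ if there is one, and never otherwise. We write $\lambda=1-q$. The rate $q$ may depend on $y$, which is held fixed.

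A *policy* shows V2V driver $i$ a real message $M(i,Z,\xi)$, where $M$ is measurable and $\xi$ is an independent uniform seed. Other drivers see nothing, and all drivers know the policy. A policy is *public* if $M$ does not depend on $i$. The policy $\pi_0$ shows nothing. For the basic detector, $\pi_\beta$ shows a warning with probability $\beta$ after a detection, and never otherwise.

### B. Signaling Equilibrium

Fix a policy $\pi$ and a candidate accident probability $x\in(0,1)$. Write $\mathbb P_x$ and $\mathbb E_x$ for probability and expectation when $\mathbb P(\mathrm A)=x$, and let $\mu_i$ be the posterior of driver $i$. Define
$$u_i^\pi(x)=\mathbb P_x(\mu_i<t_i),\qquad D^-(x)=\int_0^1\mathbf 1[\mu_i<t_i]\,di,\qquad D^+(x)=\int_0^1\mathbf 1[\mu_i\le t_i]\,di .$$
The random variables $D^\mp$ are the smallest and largest reckless masses consistent with optimal behavior. We consider two consistency equations:
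$$\Gamma_\pi^\pm(x)=p\big(\mathbb E_xD^\pm(x)\big)\quad\text{(averaged)},\qquad \Gamma_\pi^\pm(x)=\mathbb E_x\,p\big(D^\pm(x)\big)\quad\text{(realized)}.$$
The first is that of [2] and the second is that of [5]. They agree when $p$ is affine.

We call $x$ an *equilibrium* if $\Gamma^-_\pi(x)\le x\le\Gamma_\pi^+(x)$. This says that ties can be broken so that behavior reproduces $x$. The values $0$ and $1$ cannot reproduce themselves, since $p(1)>0$ and $p(0)<1$.

**Proposition 2.1.** *Under either equation, every policy $\pi$ has a unique equilibrium $P(\pi)\in(0,1)$, and $\inf_\pi P(\pi)>0$. For all $x\in(0,1)$,*
$$P(\pi)\le x\iff\Gamma_\pi^-(x)\le x.\tag{1}$$

The proof is in Section IV.

### C. Research Objectives

Our benchmark is $P^*=\inf_\pi P(\pi)$, taken over all policies. It describes an administrator who knows the whole game and can tailor a message to each driver. We ask how close simpler policies come to it.

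The answer depends on how fast $p$ grows. For real $k\ge1$, say that $p$ has *degree $k$* if $p(zd)\ge z^kp(d)$ for all $z,d\in[0,1]$. Polynomials of degree at most $k$ with nonnegative coefficients have this property. Concave functions, including every example in [2], have degree $1$. A game is *$k$-regular* if one of the following holds:

- it uses the averaged equation and $p$ has degree $k$;
- $k=1$, it uses the realized equation, and $p$ is concave.

## III. Our Contributions

### A. When Is All-or-Nothing Optimal?

Let $G(\mu)$ be the fraction of V2V drivers with $t_i>\mu$, and put $g(\mu)=G(\mu)/(1-\mu)$ on $[0,1)$. Recall that $g$ is *quasiconcave* if $g(b)\ge\min\{g(a),g(c)\}$ whenever $a\le b\le c$.

**Theorem 3.1.** *Fix $y$ and all thresholds, and use the basic detector and the averaged equation. Then $P(\pi_\beta)$ is minimized at $\beta=0$ or $\beta=1$ for every $p$ and $q$ if and only if $g$ is quasiconcave. If it is not, there is a counterexample with affine $p$, which therefore also applies to the realized equation.*

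*Proof.* At prior $x$, a warned driver is careful. An unwarned V2V driver has posterior $\nu_\beta=x(1-\beta q)/(1-\beta qx)$, which decreases in $\beta$ from $\nu_0=x$. The probability of no warning is $(1-x)/(1-\nu_\beta)$. Hence
$$\mathbb E_xD^-(x)=d_{\rm n}(x)+y(1-x)\,g(\nu_\beta),\tag{2}$$
where the non-V2V term $d_{\rm n}(x)$ does not depend on $\beta$.

Suppose $g$ is quasiconcave, and take $x=P(\pi_\beta)$. Some $j\in\{0,1\}$ has $g(\nu_j)\le g(\nu_\beta)$. Then $\Gamma^-_{\pi_j}(x)\le\Gamma^-_{\pi_\beta}(x)\le x$, so $P(\pi_j)\le P(\pi_\beta)$ by (1).

Otherwise, choose $a<b<c$ with $g(b)<\min\{g(a),g(c)\}$. Set $x=c$, and choose $q$ and $\beta$ so that $\nu_1=a$ and $\nu_\beta=b$. Let $d_\beta$ be the value of (2), and let $p(d)=c+\eta(d-d_\beta)$ for small $\eta>0$. By (1), $P(\pi_\beta)\le c<\min\{P(\pi_0),P(\pi_1)\}$. ∎

With one common threshold, $g$ increases and then drops to zero, which recovers the endpoint theorem of [2]. The rule also holds for thresholds uniform on an interval. If the V2V thresholds take finitely many values, at least two of them with positive mass, then $g$ drops at the smallest such value and rises again. The rule therefore fails for some $p$ and $q$.

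### B. The Cost of Optimizing Only the Display Probability

Let $s_k$ be the unique $s>1$ with $s(1-1/s)^k=1$. In particular, $s_1=2$.

**Theorem 3.2.** *Every $k$-regular game, with any detector, satisfies $P(\pi_0)\le s_kP^*$. Every $1$-regular game with the basic detector satisfies $P(\pi_0)\le(1+\sqrt q)P^*$.*

*For every $y$, neither constant can be lowered, even if $P(\pi_0)$ is replaced by $\inf_\beta P(\pi_\beta)$. For $s_k$, this is witnessed by the basic detector with $q=1$.*

In the worst case, then, optimizing $\beta$ does no better than switching the system off. For $y=1$ the witnesses have identical drivers, so this loss occurs in the model of [2] itself.

### C. Optimal Guarantees for Public Policies

Let $\rho_k$ be the unique $\rho>1$ with
$$\int_0^1\frac{dv}{1-\rho^{-1/k}v}=\rho.\tag{3}$$
Thus $\rho_1=e/(e-1)$. Let $\rho(q)$ be the unique $\rho>1$ with
$$\int_0^1\Big(\frac1{\rho-v}-B\Big)_+dv=1,\qquad B=\frac{\lambda(\rho-1)}{q\rho}.\tag{4}$$
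Both integrals are continuous in $\rho$, diverge as $\rho\downarrow1$, and strictly decrease while positive. The integral in (4) is at most $1$ at $\rho_1$. So both roots exist, and $\rho(q)\le\rho(1)=e/(e-1)$.

**Theorem 3.3.** *Consider either of the following classes:*

1. *$k$-regular games with any detector, with $\rho=\rho_k$;*
2. *$1$-regular games with the basic detector of rate $q$, with $\rho=\rho(q)$.*

*For each target $w\in(0,1)$ there is a public policy $\sigma_w$, depending only on $w$, $k$, and the detector, such that*
$$w>\rho P^*\implies P(\sigma_w)\le w.\tag{5}$$
*In particular, $\inf_{\sigma\text{ public}}P(\sigma)\le\rho P^*$.*

*Conversely, for every $y$ and every $\rho'\in(1,\rho)$, the class contains games with arbitrarily small $P^*$ in which every public policy has $P(\sigma)>\rho'P^*$. In class 1, these games use the basic detector with $q=1$.*

The policies $\sigma_w$ do not depend on the thresholds, on $y$, or on $p$ beyond its degree. The converse applies even to an administrator who knows all of these. When $y<1$, the witnesses in Theorems 3.2 and 3.3 use non-V2V drivers with low thresholds. We do not claim sharpness for $y<1$ if the two groups must share a threshold distribution.

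The proof proceeds in three steps. Lemma 4.1 reduces a comparison of equilibria to a comparison for each driver. Lemma 4.3 gives an integral condition under which one broadcast serves every threshold at once. We then verify this condition for each class.

A good target can be found by bisection on $[0,1]$, using only observed equilibrium accident probabilities. If $P(\sigma_w)\le w$, lower the upper endpoint to $w$. Otherwise (5) gives $w\le\rho P^*$, and we raise the lower endpoint to $w$. After $n\ge1$ trials, the best policy tried has accident probability at most $\rho P^*+2^{-n}$.

Some values of the sharp factors for $1$-regular games are:

| Detection rate $q$ | $0.1$ | $0.5$ | $0.81$ | $1$ |
|---|---|---|---|---|
| Best $\beta$: $1+\sqrt q$ | $1.32$ | $1.71$ | $1.90$ | $2$ |
| Best public policy: $\rho(q)$ | $1.14$ | $1.39$ | $1.51$ | $1.58$ |

Section IV shows that $\rho(q)<1+\sqrt q$ and $\rho_k<s_k$ always hold, and that $\rho_k\sim\ln k$ while $s_k\sim k/\ln k$. Since $\rho_k\to\infty$, no constant guarantee is possible without some restriction on $p$.

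### D. A Policy That Needs Only the Detection Rate

For the basic detector, let $\rho=\rho(q)$ and take $B$ from (4). The *dial* is the public policy that displays a number $v\in[0,1]$ drawn as follows:

- if nothing is detected, $v$ is uniform;
- after a detection, $v$ has density $\psi(v)=\big(\frac1{\rho-v}-B\big)_+$.

Equation (4) says exactly that $\psi$ is a probability density.

**Theorem 3.4.** *In every $1$-regular game with the basic detector,*
$$P(\mathrm{dial})\le\rho(q)\,\frac{P^*}{1-P^*}.$$
*No public policy satisfies this bound in all such games with a constant smaller than $\rho(q)$.*

Thus one fixed policy attains the optimal public guarantee as $P^*\to0$. Unlike $\pi_\beta$, it sometimes shows a high reading when nothing was detected.

## IV. Proofs of Theorems 3.2–3.4

*Proof of Proposition 2.1.* Posterior odds equal prior odds times a likelihood ratio that does not depend on the prior. Hence $D^+(x')\le D^-(x)$ for $x<x'$. Moreover, $D^-$ is right-continuous in the prior, with left limit $D^+$. Each event $\{\mu_i<t_i\}$ is a lower set of the likelihood ratio, so
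$$\mathbb E[D^-(x)\mid\mathrm A]\le\mathbb E[D^-(x)\mid\neg\mathrm A].\tag{6}$$
We claim that
$$\Gamma_\pi^+(x')-\Gamma_\pi^-(x)<x'-x\qquad(x<x').\tag{7}$$
Under the averaged equation, the left side is at most $0$ by (6). Under the realized equation, it is at most
$$(x'-x)\big(\mathbb E[p(D^-(x))\mid\mathrm A]-\mathbb E[p(D^-(x))\mid\neg\mathrm A]\big).$$
The second factor could reach $1$ only if $D^-(x)=1$ given $\mathrm A$ and $D^-(x)=0$ given $\neg\mathrm A$. This contradicts (6), so (7) holds.

Therefore $x-\Gamma^-_\pi(x)$ is strictly increasing and right-continuous, with left limit $x-\Gamma^+_\pi(x)$. Markov's inequality gives $1-x/t_i\le u_i^\pi(x)\le2(1-x)$. So, uniformly in $\pi$, $\Gamma_\pi^-(x)$ tends to $p(1)>0$ as $x\to0$ and to $p(0)<1$ as $x\to1$.

It follows that there is a least $x\in(0,1)$ with $\Gamma_\pi^-(x)\le x$, and that it is bounded away from $0$ uniformly in $\pi$. Taking left limits shows that it is an equilibrium, and monotonicity gives (1). A second equilibrium would contradict (7). ∎

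**Lemma 4.1.** *In a $k$-regular game, let $\sigma$ be public, let $\pi$ be any policy, and let $\kappa\ge1$. If $u_i^\sigma(x')\le\kappa\,u_i^\pi(x)$ for all $i$, then $\Gamma^-_\sigma(x')\le\kappa^k\,\Gamma^-_\pi(x)$.*

*Proof.* Under the averaged equation, the expected masses satisfy $d'\le\kappa d$. Hence $\kappa^{-k}p(d')\le p(d'/\kappa)\le p(d)$.

For the realized equation we use the classical comonotone bound [9]. Let $n_\pi(s)$ be the mass of drivers with $u_i^\pi(x)>s$, and define $n_\sigma(s)$ likewise at $x'$. Let $U$ be uniform on $[0,1]$, and let $D=D^-(x)$ under $\pi$. Then $\mathbb ED=\mathbb E\,n_\pi(U)$. For any $a$, with $c=\mathbb P_x(D>a)$,
$$\mathbb E(D-a)_+\le\int_0^1\min\{u_i^\pi(x),c\}\,di-ac=\int_0^c(n_\pi(s)-a)\,ds\le\mathbb E(n_\pi(U)-a)_+.$$
So $D$ is below $n_\pi(U)$ in the convex order, and concavity gives $\Gamma_\pi^-(x)\ge\mathbb E\,p(n_\pi(U))$.

Under the public policy $\sigma$, the events $\{\mu_i<t_i\}$ are nested, so the reckless mass has the law of $n_\sigma(U)$. Since $n_\sigma(s)\le n_\pi(s/\kappa)$ and $p\ge0$,
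$$\Gamma_\sigma^-(x')\le\int_0^1p(n_\pi(s/\kappa))\,ds\le\kappa\,\mathbb E\,p(n_\pi(U))\le\kappa\,\Gamma^-_\pi(x).\qquad∎$$

For the basic detector, the posterior after no detection is
$$m_x=\frac{\lambda x}{1-qx}\ \ge\ \lambda x .$$
The next lemma is the splitting argument of [6], adapted to this detector.

**Lemma 4.2.** *With the basic detector and prior $x$, the posterior laws that a policy can give a V2V driver are exactly the laws on $[m_x,1]$ with mean $x$.*

*Proof.* Any posterior is an average of $m_x$ and $1$, and has mean $x$. Conversely, take such a law $\eta$. Draw a message $\mu$ with $\eta$-density $(\mu-m_x)/(x-m_x)$ after a detection, and with $\eta$-density $(1-\mu)/(1-x)$ otherwise. Since $qx=(x-m_x)/(1-m_x)$, the message has law $\eta$, and Bayes' rule gives posterior $\mu$. ∎

In particular, a driver with $t_i>x$ can be given the two posteriors $m_x$ and $t_i$, which yields
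$$u_i^\pi(x)=\frac{t_i-x}{t_i-m_x}.\tag{8}$$

*Proof of Theorem 3.2.* For a general detector, set $\lambda=0$. In both cases, every posterior at prior $x$ is at least $\lambda x$. Let $S$ be the unique root $s>1$ of
$$s\Big(\frac{s-1}{s-\lambda}\Big)^k=1,$$
whose left side is strictly increasing. Then $S=s_k$ if $\lambda=0$, and $S=1+\sqrt q$ if $k=1$ and $\lambda=1-q$.

Take any $\pi$ and put $x=P(\pi)$. We may assume $Sx<1$. If $t_i>Sx$, Markov's inequality for $\mu_i-\lambda x$ gives $u_i^\pi(x)\ge(S-1)/(S-\lambda)$. Also $u_i^{\pi_0}(Sx)=\mathbf 1[t_i>Sx]$. Lemma 4.1 with $\kappa=(S-\lambda)/(S-1)$ gives $\Gamma^-_{\pi_0}(Sx)\le\kappa^kx=Sx$. Thus $P(\pi_0)\le S\,P(\pi)$.

For sharpness, use the basic detector and fix $1<s<s'<S$. Give V2V drivers threshold $\varepsilon$ and all others threshold $\varepsilon^2$. Let $p(d)=\varepsilon(d/y)^k$, with the averaged equation if $k>1$. At $x=\varepsilon/s'$, the policy (8) gives, as $\varepsilon\to0$,
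$$\Gamma_\pi^-(x)/\varepsilon\to\Big(\frac{s'-1}{s'-\lambda}\Big)^k<\frac1{s'}.$$
So $P^*\le\varepsilon/s'$ for small $\varepsilon$.

At $x'=s\varepsilon/s'<\varepsilon$, under any $\pi_\beta$, unwarned V2V drivers are reckless, and a warning has probability at most $\varepsilon$. Hence $\Gamma^-_{\pi_\beta}(x')\ge\varepsilon(1-\varepsilon)^k>x'$ for small $\varepsilon$. By (1), $P(\pi_\beta)>sP^*$ for all $\beta$. ∎

We now turn to general detectors. Let $X_x=\mathbb P_x(\mathrm A\mid Z)$ have quantile function $Q_x$, and define
$$\Phi_x(c)=\int_{1-c}^1Q_x(v)\,dv,\qquad T_x(c)=\frac{\Phi_x(c)}{c}\qquad(0<c\le1).$$
The function $\Phi_x$ is concave and nondecreasing, with $\Phi_x(0)=0$ and $\Phi_x(c)\le c$. Hence $T_x$ is nonincreasing and takes values in $[0,1]$. It is the Hardy–Littlewood transform familiar from martingale maximal inequalities [10].

We use two standard facts.

- *Neyman–Pearson.* Among events $W$ determined by $(Z,\xi)$ with $\mathbb P_x(W)=c$, the maximum of $\mathbb P_x(\mathrm A\cap W)$ is $\Phi_x(c)$. Every randomized likelihood-ratio test of probability $c$ attains it. This family of tests does not depend on $x$.
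- *Strassen* ([11]; see [12, Section 4.A]). Let $\tau$ and $X$ be bounded random variables whose quantile functions satisfy $\int_{1-c}^1Q_\tau\le\int_{1-c}^1Q_X$ for all $c$. Then they can be coupled so that $\mathbb E[X\mid\tau]\ge\tau$.

**Lemma 4.3.** *Let $\rho>1$, $z=\rho^{-1/k}$, $w\in(0,1)$, and $x=w/\rho$. Suppose that*
$$\int_{1-c}^1T_x(1-zv)\,dv\le\Phi_w(c)\qquad\text{for all }c\in(0,1].\tag{9}$$
*Then there is a public policy $\sigma_w$, depending only on $w,\rho,k$ and the detector, that satisfies (5) in every $k$-regular game with this detector.*

*Proof.* Let $V$ be uniform on $[0,1]$, and put $\tau=T_x(1-zV)$. The map $v\mapsto T_x(1-zv)$ is nondecreasing, so it is the quantile function of $\tau$. By (9), we can couple $\tau$ with $X_w$ so that $\mathbb E[X_w\mid\tau]\ge\tau$. Let $\sigma_w$ display a draw from the conditional law of $\tau$ given $X_w$. At prior $w$, the resulting posterior is $\mathbb E[X_w\mid\tau]$, which is at least $\tau$.

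We claim that $u_i^{\sigma_w}(w)\le u_i^\pi(x)/z$ for every policy $\pi$ and driver $i$. For non-V2V drivers this follows from $w>x$.

For a V2V driver, put $u=u_i^\pi(x)$. We may assume $u<z$. Under $\pi$ at prior $x$, the event $W=\{\mu_i\ge t_i\}$ has probability $1-u$, and $\mathbb P_x(\mathrm A\cap W)\ge t_i(1-u)$. Hence $t_i\le T_x(1-u)$. So $\tau\ge t_i$ whenever $V\ge u/z$, which proves the claim.

If $w>\rho P^*$, some $\pi$ has $P(\pi)\le x$. Lemma 4.1 and (1) give $\Gamma^-_{\sigma_w}(w)\le z^{-k}x=w$. Therefore $P(\sigma_w)\le w$. ∎

**Lemma 4.4.** *If $\rho=\rho_k$, then (9) holds for every detector and every $w$.*

*Proof.* Fix $c$. Let $W$ be a likelihood-ratio test with $\mathbb P_w(W)=c$, and put $\tilde c=\mathbb P_x(W)$. Since $w=\rho x$ and $1-w\le\rho(1-x)$, we have $c\le\rho\tilde c$. The test is optimal at both priors, so
$$\Phi_w(c)=w\,\mathbb P(W\mid\mathrm A)=\rho\,\Phi_x(\tilde c).$$
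Take the supporting line of $\Phi_x$ at $\tilde c$ whose slope is the left derivative. It has the form $a+bs$ with $a,b\ge0$, and $a+b\tilde c=\Phi_x(\tilde c)$. Then $T_x(s)\le a/s+b$ for all $s$. By (3),
$$\int_{1-c}^1T_x(1-zv)\,dv\le a\int_0^1\frac{dv}{1-zv}+bc\le\rho a+\rho b\tilde c=\Phi_w(c).\qquad∎$$

**Lemma 4.5.** *If $k=1$ and $\rho=\rho(q)$, then (9) holds for the basic detector and every $w$.*

*Proof.* Define the increasing concave function
$$L(c)=\int_{1-c}^1\frac{dv}{\rho-v}=\ln\Big(1+\frac c{\rho-1}\Big).$$
By (4),
$$L(c)\le1+Bc\qquad(0\le c\le1).\tag{10}$$

We first show that $L(q)\le1$. Otherwise $\rho-1<q/(e-1)$, so $B\le\lambda/(e-1)$. Using $\ln s\ge1-1/s$ and $(e-1)^2\ge e$,
$$L(1)>1+\ln\frac{q+e-1}{eq}\ge1+\frac{(e-1)\lambda}{q+e-1}\ge1+\frac{\lambda}{e-1}\ge1+B.$$
This contradicts (10).

For the basic detector, $\Phi_x(c)=\min\{c,\ \delta_x+m_xc\}$, where $\delta_x=qx(1-m_x)=qx(1-x)/(1-qx)$. If $c\le qw$, then $\Phi_w(c)=c$, and (9) follows from $T_x\le1$.

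If $c\ge qw$, the left side of (9) is at most $\rho\delta_xL(c)+m_xc$, and the right side equals $qw+m_w(c-qw)$. We have
$$qw(1-m_x)=\rho\delta_x,\qquad m_w-m_x=\frac{\lambda(w-x)}{(1-qw)(1-qx)}.$$
It therefore suffices to prove that
$$L(c)\le\ell(c):=1+\frac{B\,(c-qw)}{(1-x)(1-qw)}\qquad(qw\le c\le1).$$
Put $c_1=\rho q/(\rho q+\lambda)$. Then $q\le c_1\le1$ and $1+Bc_1=c_1/q$. There are three ranges.

- If $qw\le c\le q$, then $L(c)\le L(q)\le1\le\ell(c)$.
- If $c\ge c_1$, then $c(\rho q+1-qw)\ge\rho q$, because $1-qw\ge\lambda$. Multiplying by $x$ and rearranging gives $c-qw\ge c(1-x)(1-qw)$. Hence $\ell(c)\ge1+Bc\ge L(c)$.
- If $q\le c\le c_1$, concavity and $L(0)=0$ give $L(c)\le cL(q)/q\le c/q$. By the previous two cases, $\ell(q)\ge1$ and $\ell(c_1)\ge c_1/q$. Since $\ell$ is affine, $\ell(c)\ge c/q$ throughout the range. ∎

The lower bound uses uniformly distributed thresholds. Uniform distributions play a related role in maxmin persuasion [13].

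**Lemma 4.6.** *Fix $y,q,k$ and $\rho>1$. Put $z=\rho^{-1/k}$ and $h(v)=\lambda+q/(1-zv)$, and suppose that*
$$J:=\int_0^1\big(h(v)-\lambda\rho\big)_+dv>q\rho.\tag{11}$$
*Then for all small $\varepsilon>0$ there is a $k$-regular game with the basic detector in which $P^*\le\varepsilon$ and every public policy has $P(\sigma)>\rho\varepsilon$. For $k=1$, its function $p$ is linear.*

*Proof.* Let $a=\lambda\rho$ and $b=h(1)$. Since $J>0$ and $h$ is strictly increasing, $b>a$ and $J<b-a$. By (11), we can choose $\delta$ with
$$0<1-\frac J{b-a}<\delta<1-\frac{q\rho}{b-a}.$$
Give V2V drivers thresholds $\varepsilon\theta$, with $\theta$ uniform on $(a,b)$, and give all others threshold $\varepsilon/2$. Let $p(d)=\rho\varepsilon\,(d/(y\delta))^k$, with the averaged equation if $k>1$. For small $\varepsilon$ this is a valid game.

At prior $\varepsilon$, let $\pi$ show nothing to V2V drivers with $\theta\le1$, and use (8) for the other V2V drivers. Non-V2V drivers are careful. As $\varepsilon\to0$, the reckless probability of type $\theta>1$ tends to
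$$\frac{\theta-1}{\theta-\lambda}=z\,\mathbb P\big(h(V)<\theta\big),$$
where $V$ is uniform on $[0,1]$. For $\theta\le1$, both the reckless probability and the right side vanish, since $h\ge1$. Averaging over $\theta$, the expected reckless mass tends to $yz\big(1-J/(b-a)\big)<yz\delta$. So for small $\varepsilon$ we have $\Gamma^-_\pi(\varepsilon)\le\rho\varepsilon z^k=\varepsilon$, and $P^*\le\varepsilon$.

Now take any public $\sigma$ at prior $\rho\varepsilon$. The common V2V posterior $\mu$ has mean $\rho\varepsilon$ and is at least $a\varepsilon$. The fraction of V2V drivers with $t_i\le\mu$ is at most $(\mu/\varepsilon-a)/(b-a)$, which has mean $q\rho/(b-a)$. So the expected reckless mass exceeds $y\delta$, and $\Gamma_\sigma^-(\rho\varepsilon)>\rho\varepsilon$. By (1), $P(\sigma)>\rho\varepsilon$. ∎

*Proof of Theorem 3.3.* Lemmas 4.3–4.5 prove (5) for both classes. If $\rho P^*<1$, letting $w\downarrow\rho P^*$ bounds the infimum over public policies. If $\rho P^*\ge1$, that bound is trivial.

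For the converse, apply Lemma 4.6 with $\rho'$ in place of $\rho$. If $q=1$, then $J$ is the integral in (3), so (11) holds for $\rho'<\rho_k$. If $k=1$, then $J/(q\rho')$ is the integral in (4), so (11) holds for $\rho'<\rho(q)$. ∎

*Proof of Theorem 3.4.* Let $\rho=\rho(q)$. Given $\neg\mathrm A$, the dial is uniform. Given $\mathrm A$, it has the nondecreasing density
$$f(v)=\lambda+q\psi(v)\ge\frac1\rho\Big(\lambda+\frac q{1-v/\rho}\Big).\tag{12}$$
Take any policy $\pi$, and put $x=P(\pi)$, $\kappa=\rho/(1-x)$, and $x'=\kappa x$. We show that $P(\mathrm{dial})\le x'$, and may assume $x'<1$.

Fix a V2V driver. Under $\pi$ at prior $x$, let $\alpha$ and $\gamma$ be the probabilities of $\{\mu_i\ge t_i\}$ given $\mathrm A$ and given $\neg\mathrm A$. Then
$$\alpha\le q+\lambda\gamma,\qquad x\alpha(1-t_i)\ge(1-x)\gamma t_i,\qquad u_i^\pi(x)\ge(1-x)(1-\gamma).$$
The first inequality holds because an undetected accident produces the same messages as no accident.

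Put $v_0=\rho(1-\gamma)$, and suppose $v_0<1$, so that $\gamma>0$. For $v\ge v_0$, (12) gives $f(v)\ge(\lambda+q/\gamma)/\rho\ge\alpha/(\rho\gamma)$. Hence
$$x'f(v)(1-t_i)\ge t_i\ge(1-x')t_i,$$
so the posterior at prior $x'$ after reading $v$ is at least $t_i$. Because $f$ is nondecreasing, a reading below $v_0$ has probability at most $v_0$ in both states. Therefore
$$u_i^{\mathrm{dial}}(x')\le v_0\le\kappa\,u_i^\pi(x).$$
This bound is trivial if $v_0\ge1$. For non-V2V drivers, $u_i^{\mathrm{dial}}(x')\le u_i^\pi(x)$ because $x'>x$.

Lemma 4.1 now gives $\Gamma^-_{\mathrm{dial}}(x')\le\kappa x=x'$, so $P(\mathrm{dial})\le x'$. Taking the infimum over $\pi$ proves the bound. The constant cannot be lowered because the games in the converse of Theorem 3.3 have arbitrarily small $P^*$. ∎

*Comparison of the constants.* At $\rho=s_k$ we have $\rho^{-1/k}=1-1/s_k$, so the integrand in (3) is below $s_k$ for $v<1$. Hence $\rho_k<s_k$.

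At $\rho=1+\sqrt q$, the integral in (4) is the maximum over $c\in[0,1]$ of $\ln(1+c/\sqrt q)-c/\sqrt q+c$. This is less than $1$, so $\rho(q)<1+\sqrt q$.

The equation $\ln s_k=-k\ln(1-1/s_k)$ forces $s_k\to\infty$ and $s_k\ln s_k\sim k$. Thus $s_k\sim k/\ln k$.

With $z=\rho_k^{-1/k}$, equation (3) reads $-z^{k-1}\ln(1-z)=1$. This forces $z\to1$, and so $\rho_k=-\ln(1-z)/z\to\infty$. Since $1-z\sim(\ln\rho_k)/k$, we obtain $\rho_k\sim\ln k-\ln\ln\rho_k$, and hence $\rho_k\sim\ln k$. ∎

## V. Conclusion

We have identified the populations for which the all-or-nothing warning rule holds in the model of [2], and measured its loss against unrestricted policies. For concave risk it can double the accident probability. Public policies reduce the worst-case factor to $e/(e-1)$ for every detector, and this factor is optimal. Our guarantees concern accident probability and assume Bayesian drivers who know the policy. The corresponding questions for social cost, and for non-concave risk under the realized equation, are not resolved here.
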